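# Online Change Rate Estimators When Web Pages Are Not Poisson

Claude

*Autonomous unpublished manuscript*

## Abstract

A crawler with limited bandwidth must decide how often to revisit each page. A common approach models the changes of each page as a Poisson process, estimates its rate, and substitutes the estimates into the optimal allocation for that model. Avrachenkov, Patil, and Thoppe proposed cheap online estimators for this purpose. Unlike the maximum likelihood estimator (MLE), these ignore the lengths of the intervals between crawls. We ask what the resulting feedback loop does when the pages are not Poisson.

For their law of large numbers and stochastic approximation estimators, we prove that the loop converges almost surely to a unique allocation. We assume only that time averages converge, which covers arbitrary stationary ergodic pages. Up to the arbitrarily small cost of a minimum crawling rate, the limit has at least half the freshness, and at most 2.05 times the staleness, of the best periodic schedule designed with full knowledge of the change laws. The first constant is sharp, and the second cannot be lowered below 2. In contrast, the same loop driven by MLE can retain an arbitrarily small fraction of the optimal freshness. Finally, we give a rule based on two consecutive observations of a page. For completely arbitrary change times, its expected average freshness is at least that of the best fixed Poisson crawling rates minus $2\sqrt{(\log K)/K}$, where $K$ is the number of crawls per page.

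## 1 Introduction

A search engine answers queries from stored copies of pages, and these copies go out of date. Its crawler can revisit only so many pages per unit time. Each visit reveals one bit: whether the page differs from the stored copy. From these bits, the crawler has to learn how to divide its bandwidth.

Most of the theory assumes that each page changes according to a homogeneous Poisson process. For known rates, Cho and Garcia-Molina [1] studied periodic crawling, and Azar et al. [2] gave a fast algorithm for the best allocation when the crawl times are themselves Poisson. For unknown rates, one can use MLE [3] or moment matching [4]. Avrachenkov, Patil, and Thoppe [5] introduced three recursive alternatives, including a Law of Large Numbers (LLN) estimator and a Stochastic Approximation (SA) estimator. They proved consistency at a fixed crawling rate. They also simulated the *plug-in loop*, in which the current estimates are repeatedly fed to the algorithm of [2].

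Pages, however, may change in bursts or on a timetable. Wolf et al. [6] optimized crawling for more general known change laws, and Li, Cline, and Loguinov [7] derived freshness formulas for general point processes. The latter authors also showed that earlier estimators of the update distribution are biased outside the Poisson model [8]. These works do not say how much freshness a crawler loses by trusting that model.

This is the question we study. A non-Poisson page has no rate for the estimators to find. What they report depends on how fast the page is crawled, which in turn depends on what they report. The loop could therefore oscillate, or settle on a poor allocation that its own observations appear to confirm.

We show that neither happens with the LLN and SA estimators, whereas MLE can settle on a very poor allocation. In [5], ignoring the interval lengths is a computational convenience that costs some accuracy. Outside the Poisson model, it turns out to be a safeguard. It forces the fitted model to predict the current freshness of each page correctly, and this alone yields constant factor guarantees. The analysis also identifies the statistic that these estimators lack, and leads to a crawler that needs no model at all.

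Section 2 gives the setup and summarizes the results. Section 3 analyzes the plug-in loop and compares it with MLE and with earlier work. Section 4 gives extremal examples. Section 5 presents the model-free crawler, and Section 6 concludes. The Appendix proves the averaging estimates that we use.

## 2 Setup, Goal, and Key Contributions

**Setup**: There are $N$ pages with weights $w_i>0$ summing to one. The change times of page $i$ form a locally finite subset of $[0,\infty)$, which contains $0$ by convention. They cut the time axis into intervals that we call *gaps*. The *age* $a_i(t)$ is the time since the latest change. Change times are deterministic. Random ones are allowed if they are independent of the crawler's randomness, in which case we condition on them. No independence between pages is needed.

The crawler maintains rates $p_i(t)$ with $\sum_i p_i(t)=B$. Let $\Pi_1,\dots,\Pi_N$ be independent unit-intensity Poisson processes on $[0,\infty)^2$. Page $i$ is crawled at time $t$ if $\Pi_i$ has a point $(t,v)$ with $v\le p_i(t-)$. A crawl returns $I=1$ if it is the first crawl in its gap, and $I=0$ otherwise. The copy is *fresh* at time $t$ if the page has been crawled in the current gap. The average freshness is
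$$
\mathcal V_T=\frac1T\int_0^T\sum_i w_i\,\mathbf 1\{\text{copy } i \text{ is fresh at } t\}\,dt,
$$
and the average staleness is $1-\mathcal V_T$.

For $\eta\in(1/2,1]$, call page $i$ *regular of order $\eta$* if there is a random variable $A_i$ with values in $(0,\infty)$ such that
$$
\int_0^T e^{-pa_i(t)}\,dt=T\,\mathbb E e^{-pA_i}+o(T^\eta)\qquad\text{for every rational } p>0. \tag{1}
$$
Order 1 just means that the empirical law of the age converges weakly to the law of $A_i$. By the ergodic theorem, this holds a.s. for every stationary ergodic simple point process of finite positive intensity. Periodically repeated patterns are regular of every order. By the law of the iterated logarithm, so are, a.s., renewal processes whose gaps have finite variance.

For a regular page, put
$$
F_i(p)=1-\mathbb E e^{-pA_i},\qquad G_i(q)=\mathbb E\min\{1,qA_i\}.
$$
These are the long-run freshness under Poisson crawling at rate $p$, and the expected long-run freshness under periodic crawling at rate $q$ with a uniform random phase; cf. [7]. Our benchmarks are
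$$
V^{\rm Poi}=\max_{q\ge0,\ \sum q_i\le B}\sum_i w_iF_i(q_i)\quad\le\quad V^*=\max_{q\ge0,\ \sum q_i\le B}\sum_i w_iG_i(q_i).
$$
No stationary schedule of total intensity $B$ that is independent of the changes beats $V^*$. Indeed, such a schedule visits page $i$ in an interval of length $a$ with probability at most $\min\{1,q_ia\}$, where $q_i$ is its intensity on that page.

The plug-in loop keeps estimates $y_i>0$, with arbitrary initial values. It uses the rates that maximize $\sum_i w_ip_i/(p_i+y_i)$ subject to $\sum_i p_i=B$ and $p_i\ge\epsilon$. The floor $\epsilon\in(0,B/N)$ keeps every page under observation. The optimality conditions give $p_i=P_i(y_i,m(y))$, where
$$
P_i(y_i,m)=\max\{\epsilon,Q_i(y_i,m)\},\qquad Q_i(y_i,m)=m\sqrt{w_iy_i}-y_i, \tag{2}
$$
and $m(y)>0$ solves $\sum_iP_i(y_i,m)=B$. This sum is strictly increasing in $m$ once it exceeds $N\epsilon$. Hence $m(y)$ is unique and continuous on $(0,\infty)^N$.

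Suppose that the $k$-th crawl of page $i$, $k\ge1$, is made at rate $p_i$ and returns $I$. The estimate is then updated by
$$
y_i\leftarrow y_i+\eta_k\,[\,I(y_i+p_i)-y_i\,]. \tag{3}
$$
We consider two stepsize rules, with the same rule used for all pages.

- *SA loop*: $\eta_k=(k+1)^{-\eta}$ with $\eta\in(1/2,1]$.
- *LLN loop*: $\eta_k=1/(\alpha+Z_k)$, where $\alpha>0$ and $Z_k$ is the number of zeros among the first $k$ bits of the page. In this case we set $\eta=1$.

Under the second rule, the $k$-th estimate of a page is $(\alpha y^{(0)}+\sum_{j\le k}p^{(j)}I_j)/(\alpha+Z_k)$, where $y^{(0)}$ is the initial value and $p^{(j)}$ is the rate at the $j$-th crawl. At a constant rate, this is the LLN estimator of [5] with $\alpha_k\equiv\alpha$, apart from a vanishing initialization term.

**Goal**: Determine whether the plug-in loop converges for non-Poisson pages, how much freshness it loses, and whether the loss can be avoided.

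**Key Contributions**: Let $\rho=1-N\epsilon/B$.

1. For pages regular of order $\eta$, the SA and LLN loops converge a.s. to the same allocation, whatever the initial estimates (Theorem 1).
2. The limiting freshness $V$ satisfies $V\ge\rho V^*/2$ and $1-V\le 2.05\,(1-V^*)/\rho$ (Theorem 4). The first constant is optimal and the second nearly so (Proposition 7).
3. MLE has no such freshness guarantee, even for two pages of equal weight (Theorem 6).
4. A rule that reacts only to the bit pattern $1,0$ competes with the best fixed Poisson rates on every sequence of change times (Theorem 8).

## 3 Analysis of the Plug-in Loop

We first identify the limit of the loop and then bound its performance. Comparisons with other estimators and with the literature follow. We omit the page index when discussing a single page.

### 3.1 Convergence

The function $F$ is continuous, concave, and strictly increasing, with $F(0)=0$ and $F<1$. At a constant rate $p$, a fraction $F(p)$ of the crawls return $0$. The average increment in (3) therefore vanishes when $y$ equals the *effective change rate*
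$$
\Delta(p)=\frac{p\,(1-F(p))}{F(p)}.
$$
This is the unique value for which the Poisson prediction $p/(p+y)$ equals the true freshness $F(p)$. For a Poisson page, it is the true rate for every $p$.

Substituting $y_i=\Delta_i(p_i)$ into the optimality conditions suggests a definition. Call an allocation $p$, with $p_i\ge\epsilon$ and $\sum_ip_i=B$, *self-confirming* if, for some $\lambda>0$ and all $i$,
$$
w_iF_i(p_i)\,(1-F_i(p_i))\le\lambda p_i,\qquad\text{with equality if } p_i>\epsilon. \tag{4}
$$

**Theorem 1.** *Suppose that all pages are regular of order $\eta$. There is exactly one self-confirming allocation $p^*$. In both the SA and the LLN loop, almost surely,*
$$
p(t)\to p^*,\qquad y_i(t)\to\Delta_i(p_i^*),\qquad \mathcal V_T\to V:=\sum_iw_iF_i(p_i^*).
$$

*Remark 2.* For Poisson pages, $p^*$ is the optimal Poisson allocation subject to the floor. Thus the theorem also supplies a convergence guarantee for the kind of loop simulated in [5, Section 5].

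The difficulty is that $P_i$ is not monotone in $y_i$: both very slow and very fast pages receive little bandwidth. The next lemma provides the inequality that replaces monotonicity. Define
$$
M(p)=\sqrt{\frac{p}{wF(p)(1-F(p))}}.
$$
By concavity, $p/F(p)$ is nondecreasing. Hence $M$ is continuous, strictly increasing, and unbounded. For $m>0$, let
$$
R(m)=M^{-1}\big(\max\{m,M(\epsilon)\}\big),\qquad Y(m)=\Delta(R(m)).
$$
Both functions are continuous, and $R$ is nondecreasing. Also, $M(R(m))\ge m$, with equality if $R(m)>\epsilon$.

**Lemma 3.** *Every regular page satisfies the following.*

1. *For $m>0$, the quantity $\Delta(P(y,m))-y$ is positive for $0<y<Y(m)$ and negative for $y>Y(m)$.*
2. *If $0<m_-<m_+$ and $m,m'\in[m_-,m_+]$, then $Q(Y(m),m_+)>Q(Y(m'),m_-)$.*

*Proof.* The definitions give $\sqrt{w\Delta(p)}=wM(p)(1-F(p))$ and $Q(\Delta(p),M(p))=p$. Therefore
$$
Q(\Delta(p),m)=p+(m-M(p))\sqrt{w\Delta(p)}. \tag{5}
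$$

A number $y$ is a zero of $\Delta(P(y,m))-y$ exactly when $y=\Delta(p)$ for some $p$ with $p=\max\{\epsilon,Q(\Delta(p),m)\}$. By (5), this requires either $p>\epsilon$ and $M(p)=m$, or $p=\epsilon$ and $M(\epsilon)\ge m$. In other words, $p=R(m)$. So $Y(m)$ is the only zero. For $y$ near $0$ or very large, $P(y,m)=\epsilon$ and the quantity equals $\Delta(\epsilon)-y$. Statement 1 follows by continuity.

For Statement 2, let $p=R(m)$ and $p'=R(m')$. Write $f,M,\Delta$ and $f',M',\Delta'$ for the values of $F,M,\Delta$ at these two points. If $p=p'$, the claim holds because $Q$ is strictly increasing in its second argument.

If $p>p'$, then $M=m\le m_+$ and $M'\ge m'\ge m_-$. So (5) gives
$$
Q(\Delta,m_+)\ge p>p'\ge Q(\Delta',m_-).
$$

If $p<p'$, then $M'=m'\le m_+$ and $M\ge m\ge m_-$. It is thus enough to show that $Q(\Delta,M')>Q(\Delta',M)$. Since $p'/f'\ge p/f$,
$$
\Delta'-\Delta\ge\frac pf\,\big[(1-f')-(1-f)\big]=-\frac pf\,(f'-f).
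$$
Consequently,
$$
Q(\Delta,M')-Q(\Delta',M)=wMM'(f'-f)+\Delta'-\Delta\ge(f'-f)\Big(wMM'-\frac pf\Big).
$$
This is positive because $f'>f$ and $p/f=wM^2(1-f)<wMM'$. ∎

*Proof of Theorem 1.* Condition (4) says that $p_i=R_i(\lambda^{-1/2})$ for all $i$. Any two such vectors are coordinatewise comparable, so at most one of them sums to $B$. This proves uniqueness.

Fix a sample path on which Proposition 9 of the Appendix holds. By its first statement, $y(t)$ stays in a compact subset of $(0,\infty)^N$. Hence $m(t):=m(y(t))$ has a lower limit $m_->0$ and an upper limit $m_+<\infty$.

We claim that every limit point of $y_i(t)$ lies in the interval $Y_i([m_-,m_+])$. Take $v$ above this interval. By continuity, $v>\max_JY_i$ for some compact neighborhood $J\subset(0,\infty)$ of $[m_-,m_+]$, and $m(t)\in J$ for large $t$. By Lemma 3.1 and compactness, there is a $\theta>0$ such that, for large $t$,
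$$
y_i(t)\ge v\quad\Longrightarrow\quad\Delta_i(p_i(t))-y_i(t)\le-\theta.
$$
Proposition 9.2 then gives $\limsup y_i(t)\le v$. The argument for positive levels below the interval is symmetric. This proves the claim.

Suppose that $m_-<m_+$. Take convergent subsequences of $y(t)$ along which $m(t)$ tends to $m_+$ and to $m_-$, respectively. By the claim, there are $m_i,m_i'\in[m_-,m_+]$ with
$$
\sum_iP_i(Y_i(m_i),m_+)=B=\sum_iP_i(Y_i(m_i'),m_-).
$$
By Lemma 3.2, each term on the left is at least the corresponding term on the right. It is strictly larger whenever the latter exceeds $\epsilon$. Since $B>N\epsilon$, this happens for some $i$, which is a contradiction.

Thus $m(t)$ converges to some $m_*$. The claim gives $y_i(t)\to Y_i(m_*)$, and hence $p_i(t)\to R_i(m_*)$. This limit is self-confirming. The convergence of $\mathcal V_T$ follows from Proposition 9.3. ∎

### 3.2 Freshness and Staleness

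In the limit, the fitted model is correct at one point of each curve $F_i$. Its slope there, which is what the allocation depends on, can be wrong by an arbitrarily large factor. The resulting loss is nevertheless bounded.

**Theorem 4.** *The limiting freshness in Theorem 1 satisfies*
$$
\rho V^*\le 2V-V^2\qquad\text{and}\qquad 1-V\le\frac{2.05}{\rho}\,(1-V^*).
$$

The first bound is informative when bandwidth is scarce, and the second when it is plentiful. Both come from bounding the whole curve $G$ in terms of a single value of $F$.

**Lemma 5.** *For a regular page and $p>0$, let $f=F(p)$. Then, for all $x\ge0$,*
$$
G(xp)\le f+xf(1-f), \tag{6}
$$
$$
1-G(xp)\ge0.488\,(1-f)-\tfrac12(x-1)f(1-f). \tag{7}
$$

*Proof.* The age increases at unit speed within each gap. Its empirical law is therefore a mixture of uniform laws on intervals starting at $0$, and has a concave distribution function on $(0,\infty)$. This property passes to the weak limit $A$. By Khinchin's theorem [9, Section V.9], a positive random variable with a concave distribution function has the law of $UL$, where $U$ is uniform on $(0,1)$ and $L>0$ is independent of $U$.

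Put $\ell=pL$ and define
$$
\sigma(\ell)=\frac{1-e^{-\ell}}{\ell},\qquad\phi(\ell)=1-\sigma(\ell),\qquad\chi(z)=\int_0^1(1-zv)_+\,dv.
$$
Then $f=\mathbb E\phi$, $1-f=\mathbb E\sigma$, and $1-G(xp)=\mathbb E\chi(x\ell)$. Jensen's inequality gives $\mathbb E[\sigma\phi]\le f(1-f)$. Restricting the integral to $[0,u]$ gives
$$
\chi(z)\ge u-zu^2/2\qquad(0\le u\le1). \tag{8}
$$
Further, $\phi(\ell)$ is the average over $[0,\ell]$ of the increasing concave function $1-e^{-a}$, which vanishes at $0$. Hence $\phi$ is increasing, and
$$
r:=\frac{\phi}{1-e^{-\ell}}=\frac{\phi}{\ell\sigma}\in[1/2,1].
$$

Take $u=\sigma$ in (8). Since $\ell\sigma\le2\phi$, we get $\chi(x\ell)\ge\sigma-x\sigma\phi$. Taking expectations proves (6).

Since $\ell\sigma\le1$, the same choice gives $\chi(x\ell)\ge\sigma(1-x/2)$. For $x\le1$, it follows that
$$
1-G(xp)\ge\tfrac12(1-f)+\tfrac12(1-x)(1-f),
$$
which implies (7).

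For $x\ge1$, take $u=\sigma\sqrt r$. Then $\ell u^2=\sigma\phi$, and so
$$
\chi(x\ell)\ge\sigma\,(\sqrt r-\phi/2)-\tfrac12(x-1)\sigma\phi.
$$
Taking expectations proves (7), provided that $\sqrt r-\phi/2\ge0.488$ for every $\ell$.

If $\phi\le0.43$, this follows from $r\ge1/2$. For the other values, note that $\sqrt{\phi/b}-\phi/2$ is increasing in $\phi\in[0,1]$ when $0<b\le1$. So the bounds $\phi\ge\phi_0$ and $1-e^{-\ell}\le b$ imply $\sqrt r-\phi/2\ge\sqrt{\phi_0/b}-\phi_0/2$. The following table covers all remaining cases.

| Range | $\phi_0$ | $b$ | $\sqrt{\phi_0/b}-\phi_0/2$ exceeds |
|---|---|---|---|
| $\phi\ge0.43,\ \ell\le2$ | 0.430 | 0.865 | 0.490 |
| $2\le\ell\le3$ | 0.567 | 0.951 | 0.488 |
| $3\le\ell\le4$ | 0.683 | 0.982 | 0.492 |
| $\ell\ge4$ | 0.750 | 1 | 0.491 |

∎

*Proof of Theorem 4.* Let $q$ attain $V^*$. Put $f_i=F_i(p_i^*)$ and $x_i=\rho q_i/p_i^*$. By (4),
$$
\sum_iw_if_i(1-f_i)\,x_i\le\lambda\rho B=\lambda(B-N\epsilon)\le\lambda\sum_{i:\,p_i^*>\epsilon}p_i^*\le\sum_iw_if_i(1-f_i). \tag{9}
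$$
Concavity gives $G_i(\rho q_i)\ge\rho G_i(q_i)$. Summing (6), and using (9) and Jensen's inequality, we obtain
$$
\rho V^*\le\sum_iw_iG_i(\rho q_i)\le V+\sum_iw_if_i(1-f_i)\le2V-V^2.
$$
Next, $z\chi(z)=\int_0^z(1-v)_+\,dv$ is nondecreasing. Hence $1-G_i(\rho q_i)\le(1-G_i(q_i))/\rho$. Summing (7) and using (9) gives
$$
\frac{1-V^*}{\rho}\ge\sum_iw_i\,(1-G_i(\rho q_i))\ge0.488\,(1-V).
$$
Since $1/0.488<2.05$, the proof is complete. ∎

### 3.3 Comparison with Existing Estimators

Let $\tau_j$ be the length of the $j$-th interval between crawls of a page. The moment matching estimator [4] solves $\sum_j(1-I_j)=\sum_je^{-d\tau_j}$ for $d$. At a constant Poisson crawling rate, this equation becomes $F(p)=p/(p+d)$ in the limit. So it too estimates the effective rate $\Delta(p)$.

MLE behaves differently. It is the zero of the decreasing function
$$
\Sigma(d)=\sum_j\frac{I_j\tau_j}{e^{d\tau_j}-1}-\sum_j(1-I_j)\tau_j=\sum_j\tau_j\Big(\frac{I_j}{1-e^{-d\tau_j}}-1\Big). \tag{10}
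$$
The *MLE loop* uses this zero as $y_i$ in (2). Until both bit values have occurred, it uses any positive default.

To see what can go wrong, take $h\in(0,1)$ and an integer $n\ge1$. The *$(h,n)$-bursty page* repeats the following cycle of length $n$: one gap of length $hn$, followed by $n^2$ gaps of length $(1-h)/n$. A uniform random shift would make this pattern stationary and ergodic. Its freshness curve is
$$
F(p)=h\,\phi(phn)+(1-h)\,\phi\big(p(1-h)/n\big)\le h+\frac p{2n}, \tag{11}
$$
which tends to $h$ as $n\to\infty$, for each $p>0$. Extra bandwidth is thus almost useless on this page. For small $h$ and large $n$, its effective rate is about $p/h$. The next proof shows that MLE reports a rate of order at most $B/\sqrt h$, which makes the page look far more rewarding than it is.

**Theorem 6.** *Let $B=1$, $w_1=w_2=1/2$, and $0<\epsilon\le1/10$. Let page 1 be $(\epsilon^2,n)$-bursty with $n>4/\epsilon^3$, and let page 2 be Poisson with rate $4/\epsilon$. Almost surely, the MLE loop eventually uses the rates $(1-\epsilon,\epsilon)$, and its limiting freshness is at most $\epsilon^2$. The SA and LLN loops have limiting freshness at least $\epsilon/21$.*

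*Proof.* We bound the two maximum likelihood estimates $y_1,y_2$ at a large time $t$. The crawls of each page include all points of $\Pi_i$ of height at most $\epsilon$, and are included among those of height at most $1$.

*Upper bound for $y_1$.* The sum $\sum_j(1-I_j)\tau_j$ adds up, over the gaps, the distance between the first and the last crawl in the gap. It can only grow when crawls are added. For a rate-$\epsilon$ crawler, a long gap contributes on average at least $\epsilon^2n-2/\epsilon>\epsilon^2n/2$. By the strong law, the sum eventually exceeds $\epsilon^2t/2$.

The function $\tau/(e^{d\tau}-1)$ is decreasing in $\tau$. Each $\tau_j$ is at least the spacing of the rate-1 process that ends at the same crawl. The strong law for these spacings gives
$$
\limsup_{t\to\infty}\frac1t\sum_j\frac{I_j\tau_j}{e^{d\tau_j}-1}\le\int_0^\infty\frac{\tau e^{-\tau}}{e^{d\tau}-1}\,d\tau\le\frac{\pi^2}{6d^2}.
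$$
For $d=2/\epsilon$, the right side is $\pi^2\epsilon^2/24<\epsilon^2/2$. Hence $\Sigma(2/\epsilon)<0$, and so $y_1<2/\epsilon$, eventually.

*Lower bound for $y_1$.* The second form in (10) gives $\Sigma(d)\ge d^{-1}\sum_jI_j-t$. The number of ones is the number of gaps containing a crawl. Comparing with the rate-$\epsilon$ crawler and applying the strong law over cycles, this number is at least $\epsilon(1-F_1(\epsilon))t-o(t)$. By (11), $F_1(\epsilon)<1/2$. So $y_1>\epsilon/2$ eventually.

*Lower bound for $y_2$.* In this step we do not condition on the changes of page 2. Given the history at one of its crawls, the time $\tau_j$ to its next crawl is independent of its subsequent changes. For $d=3/\epsilon$ and $j\ge2$, the $j$-th summand of $\Sigma(d)$ therefore has conditional mean
$$
\tau_j\,\frac{e^{-3\tau_j/\epsilon}-e^{-4\tau_j/\epsilon}}{1-e^{-3\tau_j/\epsilon}}>0
$$
given that history and $\tau_j$. Given the history alone, $\tau_j\in[1,2]$ with probability at least $e^{-1}(1-e^{-\epsilon})$. So the conditional means given the history are bounded below by a positive constant.

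Each summand has absolute value at most $\tau_j+1/d$, and $\tau_j$ is conditionally dominated by an exponential variable of rate $\epsilon$. The martingale strong law now gives $\Sigma(3/\epsilon)\to\infty$. Thus $y_2>3/\epsilon$ eventually.

*The resulting allocation.* The three bounds imply
$$
\frac{(1+y_1)^2}{y_1}=y_1+2+\frac1{y_1}\le\frac2\epsilon+2+\frac\epsilon2\le\frac3\epsilon<y_2.
$$
Hence $y_1/(p_1+y_1)^2>1/y_2>y_2/(p_2+y_2)^2$ for all feasible rates. The fitted marginal value is always higher on page 1, so the loop chooses $(1-\epsilon,\epsilon)$. By Proposition 9.3 and (11), its limiting freshness is at most
$$
\tfrac12\big(\epsilon^2+\epsilon^3/8+\epsilon^2/4\big)\le\epsilon^2.
$$
On the other hand, giving all the bandwidth to page 2 shows that $V^*\ge\epsilon/(8+2\epsilon)$. Since $\rho\ge0.8$, Theorem 4 gives $V\ge\epsilon/21$ for the SA and LLN loops. ∎

### 3.4 Comparison with the Literature on Misspecified Learning

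It is classical that an estimate-and-optimize loop can settle on a model that is right only about the action it uses [10]. Esponda and Pouzo [11] give a general equilibrium concept for agents with misspecified models, and (4) is in that spirit. The closest precedent that we know for a positive result is due to Besbes and Zeevi [12]. They show that pricing with a misspecified linear demand model can converge to the optimal price. Their policy perturbs the price and so measures the local slope of demand. The loop studied here never measures a slope, and its limit is generally suboptimal.

Two of our proof devices are borrowed. Trapping the estimates by the upper and lower limits of a scalar feedback signal is a small-gain argument, as in Angeli and Sontag [13]. Here Lemma 3.2 takes the place of their monotonicity assumptions. Bounding each utility by an affine function and summing against an equilibrium condition is the method of Johari and Tsitsiklis [14] for resource allocation games.

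We know of no earlier convergence theorem or approximation guarantee for the plug-in loop with non-Poisson pages, nor of a separation between estimators like Theorem 6.

## 4 Extremal Examples

We report no simulations. The following exact examples show how close Theorem 4 is to the truth.

### 4.1 Sharpness of the Constants

**Proposition 7.** *Even as $\epsilon\to0$, the bound $V\ge\rho V^*/2$ fails if $1/2$ is replaced by a larger constant. This remains so for equal weights and the smaller benchmark $V^{\rm Poi}$. The constant $2.05$ cannot be replaced by one below $2$.*

*Proof.* Take equal weights, $B=N\ge2$, and any $\epsilon<1$. Let $N-1$ pages be $(h,n)$-bursty, with curve $F$, and put $f=F(1)$. Let the last page be Poisson with rate $(1-f)/f$. Every page has freshness $f$ at rate 1. Hence $p^*=(1,\dots,1)$ and $V=f$.

Now give rate $1/N$ to each bursty page and rate $N-1$ to the Poisson page. This is feasible, so
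$$
\frac{V^{\rm Poi}}V\ge\frac{N-1}N\left[\frac{F(1/N)}{f}+\frac1{1+(N-2)f}\right].
$$
Let $n\to\infty$, then $h\to0$, and finally $N\to\infty$. By (11), the right side tends to $2$.

For the last claim, take a single Poisson page of rate 1. Then $1-V=1/(B+1)$, whereas $1-V^*=1-B(1-e^{-1/B})\sim1/(2B)$ as $B\to\infty$. ∎

The second example involves no modeling error. Its factor of 2 is the cost of crawling at Poisson times instead of periodic ones. So passing from Poisson pages to arbitrary regular pages raises the worst-case staleness ratio by at most 2.5%, as $\epsilon\to0$.

### 4.2 Practical Recommendations

- If the Poisson model has been validated for the pages at hand, the recommendations of [5] apply.
- If it has not, and crawl times are Poisson, the LLN and SA estimators are safer than MLE. This matters most when bandwidth is scarce and some pages are bursty.
- If the remaining factor of two is too costly, one can use the rule of the next section.

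## 5 Estimating Optimal Crawling Rates without a Model

The optimal Poisson allocation equalizes $w_iF_i'(p_i)$ across the pages that it crawls. By (4), the plug-in loop uses $F(1-F)$ in place of $pF'(p)$. Now
$$
pF'(p)=\mathbb E\big[pA\,e^{-pA}\big]
$$
is the probability that exactly one crawl has occurred since the latest change. Equivalently, it is the frequency of the pattern $1,0$ in the bit stream of the page. The product $F(1-F)$ is what this frequency would be if successive bits were independent. This suggests counting the pattern directly.

Fix $\gamma\in(0,1/2)$ and put $\kappa=\gamma B$. The *two-bit crawler* keeps scores $H_i$, initially zero, and acts as follows.

- *Rates*: Use $p_i=x_i+\kappa w_i$, where $x_i=1/(\nu-H_i)$ and $\nu>\max_jH_j$ is determined by $\sum_ix_i=(1-\gamma)B$.
- *Update*: When a crawl of page $i$ returns $0$ and the preceding crawl of that page returned $1$, add $\kappa w_i/(p_i'p_i)$ to $H_i$. Here $p_i'$ and $p_i$ are the rates of page $i$ just before the earlier and the later crawl. No other crawl changes any score.

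The rates always sum to $B$. The rule is a logarithmic barrier method mixed with a fixed allocation. Both ingredients are standard in bandit learning [15, 16], and the barrier was used for cache synchronization in [17]. What is new is the score update, which estimates the gradient from ordinary crawls and needs no mixing or resetting of the pages.

For fixed Poisson rates $q$, the expected average freshness is
$$
V_T(q)=\frac1T\sum_iw_i\int_0^T\big(1-e^{-q_ia_i(t)}\big)\,dt.
$$

**Theorem 8.** *For arbitrary change times, every $T>0$, and every $q\ge0$ with $\sum_iq_i=B$, the two-bit crawler satisfies*
$$
\mathbb E\mathcal V_T\ge(1-2\gamma)\,V_T(q)-\frac{N\log(1/\gamma)}{\gamma BT}.
$$
*In particular, if $K=BT/N\ge55$ and $\gamma=\frac12\sqrt{(\log K)/K}$, then*
$$
\mathbb E\mathcal V_T\ge\max_qV_T(q)-2\sqrt{\frac{\log K}{K}}.
$$

Upadhyay et al. [4] obtain cumulative regret $O(\sqrt T)$ against the same class of policies. They require Poisson pages with rates in a known interval $[\Delta_{\min},\Delta_{\max}]$, and their constant contains the factor $e^{\Delta_{\max}N/B}/\Delta_{\min}$. Theorem 8 removes both the model and this factor, at the price of $\sqrt{\log K}$.

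Kolobov, Bubeck, and Zimmert [17] allow adversarial costs and obtain regret of order $T^{2/3}$, up to a logarithm. Their analysis uses separate probes and assumes that all copies are synchronized at the start of each round. Their benchmark is periodic, so the two exponents are not directly comparable.

*Proof.* Increasing one score increases $\nu$, and hence lowers the rates of all other pages. So the rate of a page is nonincreasing between updates of its own score. In particular, $x_i\le p_i\le p_i'$ at every update.

Put $u_i=(1-2\gamma)q_i+\gamma B/N$, so that $\sum_iu_i=(1-\gamma)B$. We bound one sum over updates from above pathwise, and from below in expectation.

*The pathwise bound.* Define
$$
\Psi(H)=\max\Big\{\sum_i(x_iH_i+\log x_i):\ x>0,\ \sum_ix_i=(1-\gamma)B\Big\}.
$$
For any $\nu>\max_iH_i$, maximizing the Lagrangian coordinatewise gives
$$
\Psi(H)\le\nu(1-\gamma)B-\sum_i\big(1+\log(\nu-H_i)\big).
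$$
Equality holds for the value of $\nu$ used by the crawler.

Consider an update of $H_i$ by $g=\kappa w_i/(p_i'p_i)$, and put $z=x_ig$. Since $x_i\le p_i'$, we have $z\le\kappa w_i/p_i=1-x_i/p_i<1$. The old $\nu$ thus still exceeds all the scores, and using it in the last display shows that $\Psi$ increases by at most
$$
-\log(1-z)\le\frac z{1-z}\le p_i\,g.
$$
Initially $\Psi=N\log((1-\gamma)B/N)$. At time $T$, we have $\Psi\ge\sum_i(u_iH_i+\log u_i)$. Summing over the updates in $[0,T]$ gives
$$
\sum_{\rm updates}(u_i-p_i)\,g\le\sum_i\log\frac{(1-\gamma)B}{Nu_i}\le N\log\frac1\gamma. \tag{12}
$$

*The contribution of one gap.* Fix a page $i$ and one of its gaps, truncated at $T$, say $[b,b+\ell)$. The score $H_i$ is updated at the second crawl in this gap, if there is one, and at no other time in the gap.

Run a copy of the whole system with the points of $\Pi_i$ in this time interval deleted. Let $\tilde p(s)$ be the rate of page $i$ at time $b+s$ in the copy, and let $\Lambda(s)=\int_0^s\tilde p$. The function $\tilde p$ is nonincreasing and independent of the deleted points.

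The first crawl in a gap changes no score. So the two systems have the same rates until the second crawl of page $i$ in the gap. Given $\tilde p$, its first two crawls are therefore the first two points of a Poisson process of intensity $\tilde p$. Their joint density at $s'<s$ is $\tilde p(s')\tilde p(s)e^{-\Lambda(s)}$, and the page is stale at time $b+s$ with probability $e^{-\Lambda(s)}$.

The two rates in this density cancel the denominator of $g$. Hence, given $\tilde p$, the expected contribution of the gap to the left side of (12) is
$$
\kappa w_i\int_0^\ell(u_i-\tilde p(s))\,s\,e^{-\Lambda(s)}ds\ \ge\ \kappa w_i\int_0^\ell(u_is-\Lambda(s))\,e^{-\Lambda(s)}ds\ \ge\ \kappa w_i\int_0^\ell\big(e^{-\Lambda(s)}-e^{-u_is}\big)\,ds.
$$
The first inequality uses $s\tilde p(s)\le\Lambda(s)$. The second uses convexity of the exponential.

*Conclusion.* Take expectations, and sum over all pages and their finitely many gaps in $[0,T]$. With (12), this gives
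$$
\kappa T\,\big(V_T(u)-\mathbb E\mathcal V_T\big)\le N\log(1/\gamma).
$$
Monotonicity and concavity give $V_T(u)\ge(1-2\gamma)V_T(q)$, which proves the first bound. For $K\ge55$, we have $\log K\ge4$, so the stated $\gamma$ satisfies $\log(1/\gamma)\le\frac12\log K$. Each of the two losses is then at most $\sqrt{(\log K)/K}$. ∎

## 6 Conclusion and Future Work

The LLN and SA estimators were designed for Poisson pages, but they remain safe well outside that model. Their plug-in loop converges and stays within constant factors of the best periodic schedule, in both freshness and staleness. MLE has no comparable freshness guarantee. Remembering one more bit per page, and the rate at which it was observed, suffices to match the best Poisson rates with no model at all.

Several questions remain. We have not treated the momentum estimator of [5] or obtained a rate in Theorem 1. The best staleness constant lies in $[2,2.05]$, and we have not determined it. We also make no claim that the rate in Theorem 8 is optimal.

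## Appendix: Averaging along a Sample Path

For non-Poisson pages, the noise in (3) is not a martingale difference sequence, and (1) supplies no mixing rate. We therefore compare the adaptive crawler pathwise with constant-rate crawlers built from the same processes $\Pi_i$.

**Proposition 9.** *Suppose that all pages are regular of order $\eta$. The following hold almost surely.*

1. *In the SA and LLN loops, $y(t)$ stays in a compact subset of $(0,\infty)^N$.*
2. *In either loop, let $v,\theta>0$. If, for all large $t$, $y_i(t)\ge v$ implies $\Delta_i(p_i(t))-y_i(t)\le-\theta$, then $\limsup y_i(t)\le v$. If, for all large $t$, $y_i(t)\le v$ implies $\Delta_i(p_i(t))-y_i(t)\ge\theta$, then $\liminf y_i(t)\ge v$.*
3. *For any crawler with $p_i(t)\to p>0$, the fraction of time for which copy $i$ is fresh tends to $F_i(p)$.*

*Proof.* Fix a page, and put $\mu_1(p)=p(1-F(p))$ and $\mu_0(p)=pF(p)$.

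*Constant rates.* Crawl at a constant rational rate $p$. The number of ones in $[0,T]$ is the number of gaps, truncated at $T$, that contain a crawl. This is a sum of independent Bernoulli variables with total mean $\int_0^Tpe^{-pa(t)}dt\le pT$. The total number of crawls is Poisson with mean $pT$.

Fix $\eta'\in(1/2,\eta)$. By Chernoff bounds and the Borel–Cantelli lemma, both counts differ from their means by $O(T^{\eta'})$ along integer $T$. Monotonicity extends this to all $T$. With (1), we get a.s., for all rational $p$ and $b\in\{0,1\}$,
$$
\#\{\text{crawls in }[0,T]\text{ returning } b\}=\mu_b(p)\,T+o(T^\eta). \tag{13}
$$

*Varying rates.* For a finite set $S$ of times, let $n(S)$ be the number of gaps that meet $S$. Both $n(S)$ and $|S|-n(S)$ are nondecreasing in $S$. If $S$ is the set of crawls in an interval, these two quantities differ by at most one from the numbers of ones and of zeros in that interval.

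Suppose that a crawler's rate stays between positive rationals $p^-\le p^+$ on the window $W=(t,t+\delta t^\eta]$, where $0<\delta\le1$. Its crawls in $W$ are sandwiched between those of the two constant-rate crawlers. So (13) gives
$$
\mu_b(p^-)|W|-o(t^\eta)\le\#\{\text{crawls in }W\text{ returning } b\}\le\mu_b(p^+)|W|+o(t^\eta). \tag{14}
$$
The error terms are uniform over any finite set of choices of $p^\pm$.

In either loop the rates lie in $[\epsilon,B]$. The same comparison on $[0,t]$ shows that the numbers of crawls and of zeros by time $t$ are both of exact order $t$. Let $s(t)$ be the stepsize used at the latest crawl. It follows that $s(t)t^\eta$ is eventually bounded above and below by positive constants. By (14), the counter that defines the stepsize grows by $O(\delta t^\eta)=O(\delta t)$ on $W$. Hence every stepsize in $W$ equals $s(t)(1+O(\delta))$. Here and below, $t$ is sufficiently large depending on $\delta$, and implied constants do not depend on $\delta$.

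*Statement 1.* A one adds $\eta_kp$ to the estimate, and a zero multiplies it by $1-\eta_k$. Take $\delta=1$. By (14), the sums of the stepsizes over the ones and over the zeros in $W$ both lie in a fixed interval $[c,C]\subset(0,\infty)$. Since $e^{-2\eta_k}\le1-\eta_k\le e^{-\eta_k}$ for large $k$,
$$
\epsilon c\,e^{-2C}\le y(t+t^\eta)\le e^{-c}y(t)+BC.
$$
Also, $y\le y(t)+BC$ throughout $W$. The left inequality bounds $y$ away from zero at all large times. Iterating the right one over consecutive windows bounds it from above. On a bounded time interval, $y$ takes finitely many positive values.

*Statement 2.* By Statement 1 and (14), every coordinate of $y$ moves by at most $C'\delta$ within $W$, for a constant $C'$. The allocation (2) is uniformly continuous on compact sets. So the oscillation of $p$ in $W$ is bounded by a quantity that tends to zero with $\delta$.

Apply (14) with $p^\pm$ taken from a finite rational grid of mesh at most $\delta$, and sum the increments of (3). Writing $p=p(t)$ and $y=y(t)$, we get
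$$
y(t+\delta t^\eta)-y(t)=\delta\,s(t)t^\eta\,\big[\,p\mu_1(p)-y\mu_0(p)+e(t)\,\big],
$$
where $|e(t)|\le\omega(\delta)$ for large $t$, and $\omega(\delta)\to0$ as $\delta\to0$. Moreover,
$$
p\mu_1(p)-y\mu_0(p)=\mu_0(p)\,(\Delta(p)-y),\qquad\mu_0(p)\ge\mu_0(\epsilon)>0.
$$
Take any $\delta$ with $\omega(\delta)\le\theta\mu_0(\epsilon)/2$, and partition the far future into consecutive windows. Under the first hypothesis, $y$ falls by at least a fixed positive amount over each window that starts with $y\ge v$. It moves by at most $C'\delta$ within any window. Hence $\limsup y(t)\le v+2C'\delta$. Letting $\delta\to0$ proves the first assertion. The second is symmetric.

*Statement 3.* At a constant rate $p$, the stale time in a gap of length $\ell$ is distributed as $\min\{\ell,E\}$, where $E$ is exponential with rate $p$. These contributions are independent across gaps, and $\mathbb E\min\{\ell,E\}^2\le\ell/p$. So the stale time in $[0,T]$ has mean $\int_0^Te^{-pa(t)}dt$ and variance at most $T/p$.

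Apply Chebyshev's inequality and the Borel–Cantelli lemma along $T=k^2$, and interpolate by monotonicity. With (1), the fresh fraction tends a.s. to $F(p)$, simultaneously for all rational $p$.

Now suppose that $p(t)\to p>0$, and take rationals $0<p^-<p<p^+$. Eventually $p(t)\in[p^-,p^+]$. A regular page changes infinitely often. From the next change onward, its freshness indicator lies between those of the two constant-rate crawlers. Letting $p^\pm\to p$ completes the proof. ∎
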